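# The Exact Reach of Inference in Similarity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the local networks of a similarity network fix the posterior probabilities of the hypotheses. Earlier guarantees require either that all omitted variables be disconnected from the depicted ones or that the distribution be strictly positive. Three results are presented: (1) an inference theorem that needs neither assumption and contains both guarantees, (2) a converse showing that every ambiguity this theorem leaves open can occur, and (3) a necessary and sufficient condition, stated in terms of the hypotheses and variables of the local networks, for inference to succeed whatever the value sets and probabilities are. Testing this last condition is PSPACE-complete.

## 1 Introduction

The builder of a large diagnostic model must decide how much to leave unasked. An expert can describe reliably the few features that separate a few similar hypotheses. But each feature left out of such a description may take with it information needed to compare hypotheses that were never considered together.

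Similarity networks organize this trade-off [Heckerman, 1991]. The hypotheses are covered by overlapping subsets, and each subset receives a small Bayesian network. Theorem 2 of Geiger and Heckerman [1991] states that every posterior can be computed from these local networks if the cover is connected and no hypothesis has prior probability zero. In that theorem a variable is omitted only when it is disconnected from everything depicted. Such networks were later called *type 1*.

The question actually put to experts is weaker: can this variable ever help to distinguish these hypotheses? Networks built from the answers are of *type 2*. Geiger and Heckerman [1993a] proved that type 2 networks determine the posterior when the distribution is strictly positive, and conjectured that positivity can be dropped; see also [Geiger and Heckerman, 1996]. To our knowledge these two guarantees, one for type 1 networks and one for positive distributions, are the strongest published.

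We give three results: (1) an inference theorem for networks that combine both kinds of omission and have arbitrary zeros, (2) a matching converse, and (3) a characterization, with its complexity, of the designs for which inference always succeeds. The first implies that the type 1 assumption is needed only in those local networks in which the evidence rules out a hypothesis. The third identifies exactly the designs for which the conjecture holds. Throughout, variables have finitely many values, but the number of values is not fixed in advance. The converse results use this freedom.

Section 2 defines *mixed similarity networks* and proves the inference theorem, Section 3 proves the converse, Section 4 characterizes the *complete schemes*, and Section 5 reviews the results. Background on Bayesian networks and on the rules of conditional independence can be found in [Pearl, 1988].

## 2 Representation and Inference

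### 2.1 Mixed Similarity Networks

A small story shows how the two kinds of omission differ.

> A pump is leaking, healthy, or worn, with equal probabilities. A technician notes its warning lamp ($u$) and the current shift ($v$). The lamp of a healthy pump is off. The lamp of a faulty pump is amber or red with equal probabilities. In each state, day and night are equally likely. For a worn pump, color and shift are independent. For a leaking pump, the probability of day is $\theta$ given red and $1-\theta$ given amber.

Take the cover {*leaking, healthy*}, {*healthy, worn*}. Within either pair the shift says nothing by itself, and once the lamp is seen the state is known. Both local networks may therefore omit $v$. Yet a red lamp by day gives odds of $2\theta$ for leaking against worn, and $\theta$ appears in neither network. Had the expert also asserted that $v$ is disconnected from $u$, we would know that $\theta=1/2$. The next definition records which assertion was made about which variable.

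Let $U$ be a finite set of variables, and let $h$ be a further variable whose finite set of values $H$ lists the hypotheses. All distributions below give every hypothesis a positive prior. A cover $A_1,\dots,A_k$ of $H$ is *connected* if the hypergraph with edges $A_i$ is connected.

**Definition** A *scheme* is a list of triples $(A_i,S_i,W_i)$ in which the $A_i$ form a connected cover of $H$ and $S_i\subseteq W_i\subseteq U$. A distribution $P$ *obeys* the scheme if, for every $i$, the following hold conditionally on $h\in A_i$:

- (A1) each $u\in U\setminus S_i$ is *irrelevant*, that is, independent of $h$ given any subset of $U\setminus\{u\}$;
- (A2) $U\setminus W_i$ is independent of $W_i\cup\{h\}$.

A *mixed similarity network* of $P$ consists of a scheme that $P$ obeys and, for each $i$, a Bayesian network $D_i$ of $P(h,S_i\mid A_i)$ with its parameters. The local network $D_i$ is of *type 1* if $W_i=S_i$ and of *type 2* if $W_i=U$.

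For type 1, (A1) follows from (A2). For type 2, (A2) is void. Thus both types of Geiger and Heckerman [1993a] are special cases. In our definition, depicting a variable asserts nothing about it. Section 4.1 treats the convention that every depicted variable must be relevant.

**Lemma 1** *$P$ obeys a scheme if and only if, for every value $y$ of $U$, the numbers $f_b(T)=P(y_T\mid b)$ satisfy*

$$f_b(T)\,f_{b'}(T\cap S_i)=f_{b'}(T)\,f_b(T\cap S_i),\tag{1}$$

$$f_b(T)=f_b(T\cap W_i)\,f_b(T\setminus W_i)\tag{2}$$

*for all $i$, all $b,b'\in A_i$, and all $T\subseteq U$.*

Eq. (1), taken over all $y,b,b'$, says that $T\setminus S_i$ is independent of $h$ given $T\cap S_i$ and $h\in A_i$. This follows from (A1) by contraction, adding one omitted variable at a time, as in [Geiger and Heckerman, 1993b, Lemma 10]. Conversely, for $u\notin S_i$ and $T=Z\cup\{u\}$, weak union shows that $u$ is independent of $h$ given $Z$. So (A1) is equivalent to Eq. (1).

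Assertion (A2) says that $P(y\mid b)=P(y_{W_i}\mid b)P(y_{U\setminus W_i}\mid b)$ and that the last factor is the same for all $b\in A_i$. Summing gives Eq. (2). Conversely, Eq. (2) with $T=U$ gives the factorization, and Eq. (1) with $T=U\setminus W_i$ shows that the last factor does not depend on $b$. □

### 2.2 Blocks and Weights

Fix a nonempty set $E\subseteq U$ of observed variables. A *likelihood array* on $E$ is a family of numbers $f_b(T)\ge0$, for $b\in H$ and $T\subseteq E$, such that Eqs. (1) and (2) hold, $f_b(\emptyset)=1$, and $f_b(T)>0$ implies $f_b(T')>0$ for all $T'\subseteq T$. Each value $x$ of $E$, called *evidence*, gives such an array through $f_b(T)=P(x_T\mid b)$.

The *readings* of an array are its entries with $b\in A_i$ and $T\subseteq S_i$ for some $i$. These are the entries obtained by querying a local network. In the sequel $R$ and $R'$ always denote nonempty sets of variables.

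**Definition** Let $R\subseteq E$. Hypotheses $b$ and $b'$ are *$R$-linked* if both belong to some $A_i$ for which

$$R\not\subseteq S_i,\qquad f_b(R\cap S_i)>0,\qquad f_{b'}(R\cap S_i)>0.$$

The connected components of $H$ under these links are the *$R$-blocks*. The set $R$ *straddles* $W_i$ if it meets both $W_i$ and $U\setminus W_i$. We say that $A_i$ *anchors* $R$ if $R\subseteq S_i$ or $R$ straddles $W_i$. An $R$-block $K$, written $(R,K)$, is *anchored* if it meets some $A_i$ that anchors $R$, and is *free* otherwise.

The blocks depend only on the scheme and on which readings are zero. Next define *weights* recursively by

$$t_b(R)=f_b(R)\Big/\prod_{R'\subsetneq R}t_b(R'),$$

with $t_b(R)=1$ when the denominator is zero. For positive distributions the logarithms of the weights are the log-mean linear parameters of Roverato, Lupparelli and La Rocca [2013], who build on [Drton and Richardson, 2008]. In that case part (c) below is their observation. Part (b) describes how weights pass between hypotheses in the presence of zeros.

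**Lemma 2** *In every likelihood array: (a) $f_b(T)=\prod_{R\subseteq T}t_b(R)$; (b) $t_b(R)$ is the same for all $b$ in an $R$-block; (c) $t_b(R)=1$ if $b\in A_i$ and $R$ straddles $W_i$.*

Part (a) is proved by induction on $|T|$. It is immediate if $T$ is empty or the denominator defining $t_b(T)$ is positive. Otherwise $t_b(R')=0$ for some $R'\subsetneq T$. Then $f_b(R')=0$ by induction, so both sides vanish. It follows from (a) that the denominator defining $t_b(R)$ is positive exactly when $f_b$ is positive on all proper subsets of $R$.

For (b), let $b$ and $b'$ be $R$-linked through $A_i$. For each $T\subseteq R$ the numbers $f_b(T\cap S_i)$ and $f_{b'}(T\cap S_i)$ are positive, so by Eq. (1) $f_b(T)$ and $f_{b'}(T)$ vanish together. If they vanish on a proper subset of $R$, both weights equal 1. Otherwise the weights of all proper subsets of $R$ are positive, and Eq. (1) and part (a) give

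$$\prod_{R'\subseteq T,\ R'\not\subseteq S_i}t_b(R')=\prod_{R'\subseteq T,\ R'\not\subseteq S_i}t_{b'}(R')\qquad(T\subseteq R).$$

Induction on $|T|$ yields $t_b(T)=t_{b'}(T)$ for every $T\subseteq R$ not contained in $S_i$, including $T=R$.

For (c) we may assume that $f_b$ is positive on all proper subsets of $R$. For $T\subseteq R$ these include $T\cap W_i$ and $T\setminus W_i$. By Eq. (2) and part (a), the product of $t_b(R')$ over the straddling sets $R'\subseteq T$ equals 1. Induction on $|T|$ shows that each factor equals 1. □

### 2.3 Computing the Posterior

**Definition** The *score* $\mu_b$ of a hypothesis $b$ is its prior times the product of $t_b(R)$ over all $R\subseteq E$ for which the $R$-block of $b$ is anchored. A *candidate* is a hypothesis with positive score. A block *separates* two hypotheses if it contains exactly one of them.

**Theorem 1** *Let $N$ be a mixed similarity network of $P$, and let $x$ be evidence with $P(x)>0$. The scores and the free blocks can be computed from $N$. There are numbers $\lambda_{R,K}\ge0$, one for each free block, such that for every hypothesis $b$,*

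$$P(b,x)=\mu_b\prod_{(R,K)\text{ free},\ b\in K}\lambda_{R,K}.\tag{3}$$

*If no free block separates two candidates, then $P(b\mid x)=\mu_b/\sum_{b'}\mu_{b'}$.*

Each $D_i$ gives the ratios of the priors within $A_i$, so connectedness and normalization give all priors. The readings, and hence the blocks, come from queries to the local networks. Now consider an $R$-block that contains a hypothesis $b\in A_i$, where $A_i$ anchors $R$. If $R\subseteq S_i$, the recursion for $t_b(R)$ uses only readings. If $R$ straddles $W_i$, then $t_b(R)=1$. By Lemma 2(b) this weight is shared by the whole block. The scores are therefore computable.

Let $\lambda_{R,K}$ be the common weight on the free block $(R,K)$. Eq. (3) is then Lemma 2(a) with $T=E$. If no free block separates two candidates, the product in Eq. (3) has the same value $\Lambda$ for all candidates. Hence $P(b,x)=\Lambda\mu_b$ for all $b\in H$. Since $P(x)>0$, we have $\Lambda>0$, and normalizing gives the posterior. □

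**Corollary 1** *Suppose that each local network $D_i$ either is of type 1 or satisfies $P(x_{E\cap S_i}\mid b)>0$ for all $b\in A_i$. Then the posterior given $x$ can be computed from $N$.*

It suffices to show that every free block $(R,K)$ has $K=H$. If not, connectedness gives an $A_i$ containing some $b\in K$ and some $b'\notin K$. As the block is free, $R\not\subseteq S_i$. If $D_i$ is of type 1, then $R$ does not straddle $S_i$ either, so $R\cap S_i=\emptyset$. Under either alternative $f_b(R\cap S_i)$ and $f_{b'}(R\cap S_i)$ are positive. Thus $b$ and $b'$ are $R$-linked, a contradiction. □

Taking the first alternative for all $i$ gives Theorem 2 of Geiger and Heckerman [1991]. Taking the second for all $i$ gives the guarantee of Geiger and Heckerman [1993a, Theorem 3].

For example, let $\theta=1/2$ in the pump story, so that both local networks are of type 1. Add a fourth equally likely state, *misaligned*, in which lamp and shift behave as for a worn pump. Add also a vibration level $z$ and a binary noise $w$, independent of $(u,v)$ given the state. The three levels of $z$ have probabilities $(3/8,1/4,3/8)$ for a misaligned pump and $(1/4,1/2,1/4)$ otherwise. In every state they produce noise with probabilities $(1/4,1/2,3/4)$.

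Noise then has probability $1/2$ in every state, so it is irrelevant although connected to $z$. A type 2 network for {*worn, misaligned*} need depict only $z$. Neither earlier guarantee covers these three local networks. Corollary 1 does, and for a red lamp, the first vibration level, and any shift and noise, the scores of leaking, healthy, worn and misaligned are in the ratio $2:0:2:3$.

Theorem 1 can be applied without listing all subsets of $E$.

#### Inference Algorithm

**Input:** A mixed similarity network and evidence $x$ of positive probability.

**Output:** The posterior, or a free block that separates two candidates.

1. Compute the priors and the readings.
2. Compute the scores, using only sets $R\subseteq E$ contained in some $S_i$.
3. For each candidate $a$, run Test$(a,E)$. The procedure Test$(a,T)$ finds the $T$-block $K$ of $a$ and takes the first applicable step:
   - If $K$ meets an $A_i$ with $T\subseteq S_i$, return.
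   - If $K$ meets an $A_i$ such that $T$ straddles $W_i$, choose one such $i$ and run Test$(a,T\cap W_i)$ and Test$(a,T\setminus W_i)$.
   - If $K$ misses a candidate, halt and report $(T,K)$. Otherwise return.
4. Output the normalized scores.

Step 2 is correct because anchored blocks of all other sets have weight 1. A block reported in Step 3 is free and separates two candidates.

Conversely, suppose a free block $(R,K_0)$ contains the candidate $a$ and misses another candidate, and let $T\supseteq R$. Every $T$-link at a member of $K_0$ is also an $R$-link, since no $A_i$ meeting $K_0$ has $R\subseteq S_i$. The $T$-block of $a$ therefore lies in $K_0$. So Test$(a,T)$ cannot take its first step. If it takes its second step, one of the two parts still contains $R$, because $R$ does not straddle $W_i$. If it takes its third, it reports a block. Hence a block is eventually reported.

Step 3 makes fewer than $2|E|$ calls per candidate, since the sets are split into disjoint nonempty parts. If each local network depicts at most $q$ observed variables, the algorithm uses at most $2^q\sum_i|A_i|$ likelihood queries. The remaining work is $3^q$ times a polynomial number of arithmetic operations.

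## 3 Limits of Inference

### 3.1 Realizing the Free Blocks

In the original pump story, a red lamp by day makes {*leaking*} a free $\{u,v\}$-block, and its weight $2\theta$ is the missing number. In a larger network one might hope that the unknowns in Eq. (3) constrain one another. The scheme imposes no such constraint.

**Theorem 2** *Fix a scheme, a positive prior, a likelihood array $f$ on $E$ with scores $\mu_b$, and a bound $L$. There are finite value sets, a network $N^*$ with this scheme, evidence $x^*$ on $E$, and a constant $\kappa>0$ with the following properties.*

*(a) The readings of $N^*$ at $x^*$ are $\kappa^{|T|}f_b(T)$.*

*(b) For every choice of $\lambda_{R,K}\in[0,L]$ on the free blocks, $N^*$ is a network of a distribution $Q$ that has the given prior and satisfies*

$$Q(b,x^*)=\kappa^{|E|}\,\mu_b\prod_{(R,K)\text{ free},\ b\in K}\lambda_{R,K}\qquad(b\in H).$$

The construction starts from the classical parity example of variables that are dependent although every proper subset of them is independent. We use one parity check for each $R$, switched on only when the digits of all smaller checks are zero. The switch lets a weight change between hypotheses where a zero hides the change.

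Let $t'_b(R)$ equal $\lambda_{R,K}$ if $b$ lies in the free block $(R,K)$, and $t_b(R)$ otherwise. Then $t'_b(R)$ is constant on $R$-blocks, and it equals $t_b(R)$ whenever $b\in A_i$ and $A_i$ anchors $R$. Choose an integer $M\ge2$ larger than $L$ and than all weights of $f$.

Variables outside $E$ are made constant and can be ignored. A value of $u\in E$ is a list of digits $y_{u,R}\in\mathbb Z_M$, one for each $R$ with $u\in R\subseteq E$. Let $1/\kappa=M^{2^{|E|-1}}$ be the number of such lists. Call $R$ *active* in $y$ if $y_{u,R'}=0$ whenever $u\in R'\subsetneq R$. Put

$$\phi_{b,R}(y)=\begin{cases}1&\text{if $R$ is not active},\\ t'_b(R)&\text{if $R$ is active and }\sum_{u\in R}y_{u,R}=0\text{ in }\mathbb Z_M,\\ \dfrac{M-t'_b(R)}{M-1}&\text{otherwise,}\end{cases}$$

and define $Q(y\mid b)=\kappa^{|E|}\prod_{R\subseteq E}\phi_{b,R}(y)$. Each factor $\phi_{b,R}$ is nonnegative and depends only on the variables in $R$. Its average over any one digit $y_{u,R}$ is 1. We claim that

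$$Q(y_T\mid b)=\kappa^{|T|}\prod_{R\subseteq T}\phi_{b,R}(y)\qquad(T\subseteq E).\tag{4}$$

To pass from $T$ to $T\setminus\{u\}$, average over the digits $y_{u,R}$ in order of decreasing $|R|$. A digit with $R\not\subseteq T$ does not occur in the product. A digit with $R\subseteq T$ occurs only in the factors of $R$ and of its supersets, and the factors of the proper supersets have already been removed. Averaging over it therefore removes $\phi_{b,R}$. This proves Eq. (4), and the case $T=\emptyset$ shows that $Q(\cdot\mid b)$ is a distribution.

We now check that $Q$ obeys the scheme, using Lemma 1. If $b\in A_i$ and $R$ straddles $W_i$, then $t'_b(R)=1$, so $\phi_{b,R}$ is identically 1. Thus Eq. (4) gives Eq. (2).

For Eq. (1), fix $b,b'\in A_i$, a set $T$, and a value $y$. If $y_{T\cap S_i}$ has probability zero under $b$ or under $b'$, both sides vanish. Otherwise it suffices to show that $\phi_{b,R}(y)=\phi_{b',R}(y)$ for every $R\subseteq T$ not contained in $S_i$. This is clear if $R$ is not active. If $R$ is active, then every $R'\subseteq R\cap S_i$ is a proper subset of $R$, so it is active and its digits are zero. Hence

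$$Q(y_{R\cap S_i}\mid b)=\kappa^{|R\cap S_i|}\prod_{R'\subseteq R\cap S_i}t_b(R')=\kappa^{|R\cap S_i|}f_b(R\cap S_i).$$

The left side is positive because $R\cap S_i\subseteq T\cap S_i$. The same holds for $b'$. So $b$ and $b'$ are $R$-linked, $t'_b(R)=t'_{b'}(R)$, and the two factors agree.

By Eq. (4), $Q(h,S_i\mid A_i)$ involves only weights with $b\in A_i$ and $R\subseteq S_i$. These do not depend on $\lambda$, so one network $N^*$ serves for all choices. Finally, let $x^*$ have all digits zero. Then $\phi_{b,R}(x^*)=t'_b(R)$, and Eq. (4) gives (a) and (b). □

The factor $\kappa^{|T|}$ cancels from every local posterior. So when $f$ comes from a network $N$ and evidence $x$, the local networks of $N^*$ return the same diagnoses as those of $N$ on every part of the evidence. Suppose a free block separates two candidates. Set all $\lambda$'s to 1, and then change the one for this block to 2. This gives two distributions with the same network $N^*$ and different posteriors. In this sense the condition of Theorem 1 cannot be weakened.

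### 3.2 Keeping the Graphs

The local graphs of $N^*$ may differ from those of $N$. When the separated hypotheses are actually possible, a simpler construction keeps the graphs and, up to added noise, all the tables.

**Theorem 3** *Let $N$ be a network of $P$. Suppose that for evidence $x$ a free block $(R,K)$ contains $a$ but not $c$, where $P(a,x)>0$ and $P(c,x)>0$. Form $N^\pm$ by splitting each value of each $u\in R$ into two halves according to an independent fair sign $\sigma_u$, leaving the graphs unchanged. Then for every $\varepsilon\in[-1,1]$, $N^\pm$ is a network of a distribution in which the odds of $a$ against $c$, given $x$ and positive signs, are $(1+\varepsilon)P(a,x)/P(c,x)$.*

Start from $P$ with independent signs, which obeys the scheme. Multiply the probability of $(b,y,\sigma)$ by $1+\varepsilon\prod_{u\in R}\sigma_u$ when $b\in K$ and $y_R=x_R$. This factor persists in the marginal on $T$ if $R\subseteq T$ and averages out otherwise. The result is thus a distribution with the same prior and the stated odds.

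Nothing changes within an $A_i$ that misses $K$. If $A_i$ meets $K$, then $R\not\subseteq S_i$, so the local distribution is unchanged. Also $R$ lies on one side of $W_i$, so Eq. (2) is preserved. The two sides of Eq. (1) acquire the same factor unless $R\subseteq T$, $y_R=x_R$, and $K$ separates $b$ from $b'$. In that case $b$ and $b'$ are not $R$-linked. One of them therefore makes $x_{R\cap S_i}$ impossible, and both sides are zero. □

## 4 Knowledge Acquisition

### 4.1 Complete Schemes

A scheme is chosen before any number is assessed, and it is then that a guarantee is most useful. In the pump story, adding a local network for {*leaking, worn*} would remove the ambiguity between these two states. A scheme can also be safe for a less visible reason: evidence that is possible under two hypotheses may be forced to be possible under enough hypotheses between them.

**Definition** A scheme is *complete* if, for all finite value sets, any two distributions that obey it and share the local distributions $P(h,S_i\mid A_i)$ have the same posterior on all evidence that is possible under both.

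**Definition** For hypotheses $a$ and $c$, the *forced sets* $C(T)=C_{ac}(T)\subseteq H$, for $T\subseteq U$, are the smallest sets satisfying these rules:

- (R0) $C(\emptyset)=H$, and $a,c\in C(T)$ for all $T$.
- (R1) If $b,b'\in A_i$, $b\in C(T)$ and $b'\in C(T\cap S_i)$, then $b'\in C(T)$.
- (R2) If $b\in A_i$ lies in both $C(T\cap W_i)$ and $C(T\setminus W_i)$, then $b\in C(T)$.

Two members of $C(T)$ are *adjacent* if they lie in a common $A_i$. Components of $C(T)$ refer to this adjacency.

Intersecting every set of variables in a derivation with a fixed set gives another derivation. Hence $C(T)\subseteq C(T')$ whenever $T'\subseteq T$.

**Theorem 4** *The following are equivalent for a scheme.*

*(a) The scheme is complete.*

*(b) For every distribution that obeys it and all evidence of positive probability, no free block separates two candidates.*

*(c) For all $a\ne c$ and all $R\subseteq U$, the component of $a$ in $C_{ac}(R)$ contains $c$ or meets an $A_i$ that anchors $R$.*

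Theorem 1 shows that (b) implies (a).

To derive (b) from (c), suppose that a free block $(R,K)$ contains a candidate $a$ and misses a candidate $c$. Apply Theorem 2 with all $\lambda$'s equal to 1, and put $g_b(T)=Q(x^*_T\mid b)$. The array $g$ has the same blocks as the original array, and $g_a(E)$ and $g_c(E)$ are positive. By Eqs. (1) and (2), induction on derivations shows that $g_b(T)>0$ whenever $T\subseteq E$ and $b\in C(T)$.

Let $b\in K\cap C(R)$ and $b'\in C(R)$ lie in a common $A_i$. Then $R\not\subseteq S_i$ because $K$ is free, and $g_b(R\cap S_i)$ and $g_{b'}(R\cap S_i)$ are positive. So $b'\in K$. The component of $a$ in $C(R)$ thus lies in $K$, which contradicts (c).

To derive (c) from (a), suppose (c) fails for $a,c,R$, and let $J$ be the component of $a$ in $C(R)$. Take $E=U$ and any positive prior. Let $f_b(T)$ be 1 if $b\in C(T)$ and 0 otherwise. Since the forced sets decrease as $T$ grows, (R1) gives Eq. (1) and (R2) gives Eq. (2), and $f$ is a likelihood array.

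If $b\in J$ is $R$-linked to $b'$, then $b'\in C(R)$ by (R1), so $b'\in J$. The $R$-block of $a$ therefore lies in $J$. It is free and misses $c$. Both $a$ and $c$ are candidates, because $f_a(U)=f_c(U)=1$ makes all their weights positive. Theorem 2 now gives two distributions that contradict (a). □

In particular, the algorithm of Section 2.3 always returns the posterior on a complete scheme. For type 2 networks the condition takes a simpler form.

**Corollary 2** *Suppose all local networks are of type 2 and none depicts all of $U$.*

*(a) The scheme is complete if and only if every two hypotheses $a,c$ are connected in $C_{ac}(U)$.*

*(b) It is complete if every two hypotheses are joined by a path of local networks whose sets $S_i$ are pairwise disjoint.*

*(c) If the cover is the edge set of a tree, the scheme is complete if and only if no variable is depicted twice.*

Part (a) holds because no $A_i$ anchors $U$, and $C(U)\subseteq C(R)$ for all $R$.

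For (b), number the path so that $a=b_0,\dots,b_r=c$ and $b_{j-1},b_j\in A_j$. For $l>j$ we have $C(S_j\cap S_l)=C(\emptyset)=H$. Applying (R1) backwards from $c$ therefore gives $b_j\in C(S_j)$. Applying (R1) forwards from $a$ then gives $b_j\in C(U)$ for every $j$.

For (c), sufficiency follows from (b). Suppose $u$ is depicted on two edges, and let $a$ and $c$ be the ends of the path that begins and ends with these edges. The set $C(\{u\})$ contains only hypotheses reachable from $a$ or $c$ along edges that omit $u$. So neither it nor its subset $C(U)$ contains an interior vertex of the path, and the condition in (a) fails. □

Geiger and Heckerman also require every variable depicted in a type 2 network to be relevant. This does not change the characterization for any type 2 scheme that arises in that way from some distribution $P$. Only the counterexamples need adjusting, and we do so by the direct product device used in [Geiger and Pearl, 1993].

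For each $i$ and each $u\in S_i$, take a value of $U$ that witnesses the relevance of $u$ within $A_i$ under $P$. Apply Theorem 2 to its array, with the array's own weights as the $\lambda$'s. By Eq. (4), the resulting distribution retains this relevance. Each distribution built in Theorem 2 also has a value that is possible under every hypothesis, namely the one with all digits equal to 1.

Now combine all these distributions with either member of a counterexample pair, independently given $h$, letting each variable take the tuple of its values. Likelihoods multiply, so the scheme is obeyed, and the two products share their local distributions. Fixing the other components of the conditioning variables at their all-ones values shows that every relevance persists and that the two posteriors still differ.

### 4.2 Complexity

Condition (c) of Theorem 4 refers to exponentially many sets. Unless P = PSPACE, no equivalent condition can be tested in polynomial time.

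**Theorem 5** *Deciding whether a scheme is complete is PSPACE-complete. This remains true when all local networks are of type 2 and the cover consists of all pairs of hypotheses except one.*

The set $C(T)$ is obtained by a polynomial-time closure from those sets $C(T\cap S_i)$, $C(T\cap W_i)$ and $C(T\setminus W_i)$ whose arguments are proper subsets of $T$. The other instances of the rules are vacuous. This recursion has depth at most $|U|$, so condition (c) can be checked in polynomial space.

For hardness we reduce from the truth of a formula $\Phi=\mathsf Q_1\xi_1\cdots\mathsf Q_r\xi_r\,\psi$, where $\psi$ is a nonempty disjunction of terms. This problem is PSPACE-complete [Stockmeyer and Meyer, 1973]; negation converts between the conjunctive and disjunctive forms. Our encoding of quantifiers by temporary assumptions is in the spirit of [Statman, 1979].

Let $U$ consist of $d$, $s$, and variables $\ell_{j,v}$ and $g_{j,v}$ for $1\le j\le r$ and $v\in\{0,1\}$. Regard $\ell_{j,v}$ as the literal $\xi_j=v$, and each term as a set of these variables. Define *goals* as follows.

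- The goals of level $r$ are the sets $\{s\}\cup\tau$, for the terms $\tau$ of $\psi$.
- If $\mathsf Q_j=\forall$, the only goal of level $j-1$ is $\{s,g_{j,0},g_{j,1}\}$.
- If $\mathsf Q_j=\exists$, the goals of level $j-1$ are $\{s,g_{j,0}\}$ and $\{s,g_{j,1}\}$.

The hypotheses are $a$, $c$, a *node* $n_0$ of level 0, nodes $n_{j,v}$ of level $j$, and a hypothesis $m_G$ for each goal $G$. Every pair except $\{a,c\}$ has a type 2 local network. All of them omit $d$, and the only other omissions are these:

| Pair | Also omitted |
|---|---|
| $\{a,n_0\}$ | $s$ |
| $\{a,n_{j,v}\}$ | $\ell_{j,v}$ and $g_{j,v}$ |
| $\{n,n_{j,v}\}$, with $n$ a node of level $j-1$ | $g_{j,v}$ |
| $\{a,m_G\}$ | $U\setminus G$ |
| $\{n,m_G\}$, with $n$ a node of the level of $G$ | $U\setminus G$ |

Write $[b,Y]$ for the statement $b\in C_{ac}(U\setminus Y)$. The rules say that $[a,Y]$, $[c,Y]$ and $[b,U]$ always hold, and that for a pair $\{b,b'\}$ with omitted set $O$,

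$$[b,Y]\ \text{ and }\ [b',Y\cup O]\quad\Longrightarrow\quad[b',Y].\tag{5}$$

Let $\Psi_r(Y)$ say that $Y$ contains a term. Recursively, let $\Psi_{j-1}(Y)$ be the statement

$$\mathsf Q_j\,v\in\{0,1\}:\quad g_{j,v}\in Y\ \text{ or }\ \Psi_j(Y\cup\{\ell_{j,v}\}).$$

Each $\Psi_j$ is monotone in $Y$. It does not depend on $d$, on $s$, or on any $g_{j',v}$ with $j'\le j$. Moreover, $\Psi_0(\emptyset)$ is the truth value of $\Phi$. We claim that

$$\begin{aligned}[m_G,Y]&\iff G\subseteq Y,\\ [n_0,Y]&\iff\Psi_0(Y),\\ [n_{j,v},Y]&\iff s\in Y\text{ and }\Psi_j(Y\cup\{\ell_{j,v}\}).\end{aligned}\tag{6}$$

For the forward implications, the conditions on the right hold when $Y=U$, so it suffices to show that they are preserved by rule (5). The condition for $b'$ does not depend on the variables in $O$, except in two cases. In both, $b'$ is a node of some level $j$.

- Suppose $b=n_{j+1,v}$. The condition for $b$ gives $\Psi_{j+1}(Y\cup\{\ell_{j+1,v}\})$. By monotonicity, the clause for $v$ in $\Psi_j$ then holds without $g_{j+1,v}$. This variable occurs nowhere else in $\Psi_j$, so adding $O$ changes nothing.
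- Suppose $b=m_G$ for a goal $G$ of level $j$. Then $G\subseteq Y$, which already gives $s\in Y$ and $\Psi_j(Y)$.

For the backward implications, first let $G\subseteq Y$. Rule (5) with $Y\cup O=U$ gives $[m_G,Y]$ from $a$, and then $[n,Y]$ for every node $n$ of the level of $G$.

Now use downward induction on the level $j$ of a node $n$ whose condition holds at $Y$. Let $Y_1$ be the union of $Y$ with the omitted set of $\{a,n\}$. Then $s,d\in Y_1$ and $\Psi_j(Y_1)$ holds. Form $Y_2$ by adding each $g_{j+1,v}$ for which $\Psi_{j+1}(Y_1\cup\{\ell_{j+1,v}\})$ holds; nothing is added if $j=r$. The set $Y_2$ contains a goal of level $j$, so $[n,Y_2]$ holds.

For each added variable $g_{j+1,v}$, induction gives $[n_{j+1,v},Y']$ for all $Y'\supseteq Y_1$. Rule (5) therefore removes the added variables one at a time and yields $[n,Y_1]$. One more application, with $b=a$, yields $[n,Y]$. This proves (6).

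Taking $Y=\emptyset$, we find that $C_{ac}(U)$ is $\{a,c,n_0\}$ if $\Phi$ is true and $\{a,c\}$ otherwise. So $a$ and $c$ are connected in it exactly when $\Phi$ is true. Every other pair of hypotheses is adjacent, and no local network depicts $d$. By Corollary 2(a), the scheme is complete exactly when $\Phi$ is true. The construction takes polynomial time. □

Small local networks make the test practical. In the setting of Corollary 2, only $C(U)$ and the sets $C(T)$ with $T$ inside some $S_i$ are needed. If each local network depicts at most $q$ variables, the test takes time $2^q$ times a polynomial.

Zeros also lead to PSPACE-completeness in the compatibility problem for conditional distributions encoded by circuits [Emerson, 2026]. That problem concerns the existence of a joint distribution for given numbers. Theorem 5 concerns uniqueness of the posterior, and its input contains no numbers.

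## 5 Summary

The joint probability of a hypothesis and the evidence factors into a score, which the local networks determine, and one unknown for each free block that contains the hypothesis. The posterior can be computed when no free block separates two candidates. This criterion covers type 1 networks, positive type 2 networks, and networks with zeros that fall under neither earlier guarantee. Conversely, the unknowns can be varied independently while all local networks stay fixed.

For the model builder, the stronger assertion of disconnection has to be checked only in local networks that contain zeros. Where it is not available, the forced sets decide in advance whether a scheme is complete.

Three problems remain: (1) to characterize completeness when the value sets are fixed and small, where our conditions are sufficient but need not be necessary, (2) to find the cheapest additional assessments that make a given scheme complete, and (3) to bound the error in the posterior when omitted variables are only approximately irrelevant.
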